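# Cyclic staircase designs and the optimal incomplete stepped wedge trial

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete stepped wedge trial measures each cluster during only part of the study. Staircase designs are popular trials of this kind, but beyond two periods the best measurement pattern has been unknown. We optimise over all switch times, measurement patterns and allocations, under block-exchangeable correlation, with a cost per cluster and a cost per measured cluster-period. In continuous time we solve the problem exactly for all positive costs and all correlations. The optimum is unique and is a *cyclic staircase*: each cluster is measured in one window around its switch, and the window may wrap around from the end of the trial to its beginning. The windows and allocation are given by a killed random walk on a circle. Rounding to whole periods loses an explicitly bounded amount of efficiency. In long trials the mean window of every optimal design grows as the square root of the duration, with an explicit constant. When only measurements are costly, we obtain the exact whole-period optimum for every number of periods. This proves a conjecture of Hooper and Girling and determines the correlation at which the optimal design changes form.

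## 1 Introduction

In a stepped wedge cluster randomised trial, clusters move from control to intervention at staggered times (Hussey and Hughes, 2007). Optimal design is well understood when every cluster is measured in every period. Lawrie et al. (2015) found the best allocation to the standard sequences. Girling and Hemming (2016) showed that the best complete design is a hybrid of a stepped wedge and a parallel trial.

Measurements are often expensive, however, and they are not equally informative. The most useful cluster-periods lie near the switch and in the two off-diagonal corners of the design (Kasza and Forbes, 2019). This motivates the staircase design, which retains a window around each switch (Grantham et al., 2024). Numerical searches often produce related patterns (Hooper et al., 2020; Rezaei-Darzi et al., 2023). Watson et al. (2023) review the available algorithms.

Two recent papers are closest to this work. Pain and Singh (2026) optimise the allocation within a staircase of prescribed window, with exact solutions for three and four sequences. They compare the costs of staircase and complete designs numerically, and they report that a general rule for the window is hard to find. Hooper and Girling (2026) allow every measurement pattern but charge only for measurements. They solve the two-period problem. For more periods they conjecture, from a greedy search, that the optimum is a staircase which acquires off-diagonal corners above some correlation threshold. They also point out that a realistic formulation must include other costs, such as a cost per cluster.

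We treat the unrestricted problem under the cost model used by Pain and Singh. Our main result, Theorem 3.2, gives the exact optimum in continuous time. It shows that the hybrid design, the staircase and the staircase with corners are three forms of a single design (Figure 1). The corners are the part of a window that wraps around the ends of the trial. Theorem 3.4 transfers the solution to whole periods, and Theorem 3.5 gives the optimal window for long trials. Theorem 3.6 proves the Hooper–Girling conjecture. All proofs are in the Supplementary Material.

```
 (a) complete       (b) staircase      (c) with corners
 1 1 1 1 1 1        1 1 . . . .        1 1 . . 1 1
 0 1 1 1 1 1        0 1 1 . . .        0 1 1 . . 1
 0 0 1 1 1 1        0 0 1 1 . .        0 0 1 1 . .
 0 0 0 1 1 1        . 0 0 1 1 .        . 0 0 1 1 .
 0 0 0 0 1 1        . . 0 0 1 1        . . 0 0 1 1
 0 0 0 0 0 1        . . . 0 0 1        0 . . 0 0 1
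 0 0 0 0 0 0        . . . . 0 0        0 0 . . 0 0
```

**Figure 1.** Schematic forms of a cyclic staircase. Rows are sequences and columns are periods (0 control, 1 intervention, dot unmeasured). In the optimal design the row weights and window lengths vary.

## 2 Model

Consider $T\ge2$ periods and independent clusters of size $m$. A cluster follows a *plan* $(s,A)$. It is under control up to period $s\in\{0,\dots,T\}$, is treated afterwards, and is measured in the periods of $A\subseteq\{1,\dots,T\}$. Plans that measure the same periods under the same conditions are identified, and clusters with no measurements are discarded.

The cluster-period mean in period $t$ has expectation $\beta_t+\theta\,1\{t>s\}$, with unrestricted period effects $\beta_t$. These means have variance $v$ and within-cluster covariance $c$, where $\psi=c/v\in(0,1)$. This covers cross-sectional and closed-cohort trials with block-exchangeable correlation. In the cohort notation of Pain and Singh (2026),
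$$v=\frac{1+(m-1)\alpha_0}{m},\qquad c=\alpha_1+r(\alpha_0-\alpha_1)+\frac{\alpha_2-\alpha_1}{m}.$$

Let $c_c$, $c_s$ and $c_e$ be the costs per cluster, participant and measurement. A cluster then costs $c_em(\gamma+|A|)$. Besides $T$, only two parameters matter:
$$\gamma=\frac{c_c+c_sm}{c_em},\qquad \lambda=\frac{1-\psi}{\psi}.$$

Put $X_s(t)=-1$ for $t\le s$ and $X_s(t)=1$ for $t>s$. If $\mathbf V_A$ is the covariance matrix of the measured means, then $(v-c)\,z^\top\mathbf V_A^{-1}z$ equals
$$Q_A(z)=\min_\mu\Big\{\sum_{t\in A}(z_t-\mu)^2+\lambda\mu^2\Big\}.\tag{1}$$
The minimum is attained at $\mu=\sum_Az_t/(|A|+\lambda)$. For this $\mu$, we call $u=(z-\mu)1_A$ the *score* of the plan at $z$.

A *design* $P$ is a probability distribution on plans. As is usual, allocation proportions are treated as continuous. Define
$$I(P)=\inf_y\,\mathrm E_P\,Q_A(X_s-y),\qquad \bar n(P)=\mathrm E_P|A|,\qquad e(P)=\frac{I(P)}{\gamma+\bar n(P)}.$$
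The infimum over $y\in\mathbb R^T$ eliminates the period effects. With $K$ clusters and total budget $B$, the generalised least squares estimator has variance
$$\operatorname{Var}(\hat\theta)=\frac{4(v-c)}{K\,I(P)}=\frac{4(v-c)\,c_em}{B\,e(P)}.\tag{2}$$
An optimal design therefore maximises the *efficiency* $e(P)$. We call the designs just described *period designs* and write $e_T$ for their maximal efficiency. The maximum exists because there are finitely many plans and $I$ is upper semicontinuous.

In a *continuous design*, $s$ is any point of $[0,T]$ and $A$ is any measurable subset of $[0,T]$. Sums become integrals, $|A|$ is Lebesgue measure, and $y$ ranges over $L^2[0,T]$. Sets $A$ that differ by a null set are identified. This models continuous recruitment with a random cluster intercept and an arbitrary time effect.

Identify period $j$ with $(j-1,j]$. For a period design, averaging $y$ within periods does not increase (1). Period designs are thus continuous designs with the same efficiency.

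## 3 Optimal Design

We certify optimality with a cost-weighted equivalence theorem. It is a standard form of Elfving duality (Elfving, 1952; Sagnol, 2011; compare Pain and Singh, 2026, Theorem 3.1). It applies to either class of designs.

**Theorem 3.1 (Equivalence theorem).** *Suppose that $y$ and $\tau>0$ satisfy*
$$Q_A(X_s-y)\le\tau^2(\gamma+|A|)\quad\text{for every plan }(s,A).\tag{3}$$
*Then $e(P)\le\tau^2$ for every design $P$. Equality holds if and only if*

*(a) equality holds in (3) for $P$-almost every plan, and*

*(b) the scores at $X_s-y$ satisfy $\mathrm E_P\,u(t)=0$ for almost every $t$.*

The difficulty is to find $y$, since (3) contains one inequality for every measurement pattern.

### 3.1 Exact optimal design in continuous time

Let $\mathbb T=\mathbb R/2\mathbb Z$ be the circle of circumference 2, and let $\|x\|$ be the distance from $x$ to $2\mathbb Z$. Fix $h,a\in(0,1)$ and put
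$$\tau=1-h,\qquad J=(-a,a)\subset\mathbb T,\qquad \Phi(x)=\big\{(1-\|x\|)^2-\tau^2\big\}_+ .$$

Let $S_0,S_1,\dots$ be a random walk on $\mathbb T$. Each step equals $h$ or $-h$ with probability $\tau/2$ each, and is uniform on $(-h,h)$ with the remaining probability $h$. Let $N=\min\{n\ge1:S_n\notin J\}$, and define
$$\rho(x)=\frac\lambda2\,\mathrm E(N\mid S_0=x)\quad(x\in J),\qquad \rho(x)=0\quad(x\notin J).$$
We choose $h$ and $a$ to solve
$$\int_J\rho=T,\qquad \int_J\Phi\rho=\tau^2\gamma.\tag{4}$$

The walk then defines a design in three steps.

1. **Clock.** Define the increasing map $y:[0,T]\to[-a,a]$ by $\int_{-a}^{y(t)}\rho=t$.
2. **Plans.** A cluster with label $\nu\in[-a,a]$ switches at time $s_\nu=y^{-1}(\nu)$ and is measured on
$$A_\nu=\{t:\|y(t)-\nu\|<h\}.$$
3. **Allocation.** Start the walk at $a$ or $-a$ with equal probability. Labels are allocated according to its normalised occupation measure,
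$$G(\cdot)=\frac1{\mathrm EN}\,\mathrm E\sum_{n=0}^{N-1}1\{S_n\in\cdot\}.$$

Call this design $P^*$. Every window has the same half-width $h$ on the circle, but the clock makes the windows unequal in calendar time. The labels $-a$ and $a$ are the always-treated and never-treated arms. Each receives a proportion $1/(2\mathrm EN)$ of the clusters.

**Theorem 3.2 (Optimality of the cyclic staircase).** *For all $T,\lambda,\gamma>0$, equations (4) have exactly one solution $(h,a)\in(0,1)^2$. The design $P^*$ is the unique optimal continuous design, and its efficiency is $(1-h)^2$. It has one of three forms.*

*(i) If $2a\le h$, it is complete.*

*(ii) If $h<2a\le2-h$, it is an incomplete staircase in which every $A_\nu$ is an interval.*

*(iii) If $2a>2-h$, it is a staircase with corners. Clusters with $\nu>2-h-a$ are also measured on an initial interval, under control. Clusters with $-\nu>2-h-a$ are also measured on a final interval, under intervention.*

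Since $I(P)\le\tau^2\{\gamma+\bar n(P)\}$ for every $P$, the design $P^*$ is also the most precise design with the same number of clusters and no more measurements.

The next result says when each form occurs. Let $\eta=T/(T+\lambda)$ be the cluster-mean correlation.

**Corollary 3.3.** *Among continuous designs with $\gamma>0$:*

*(i) A complete design is optimal if and only if*
$$\eta<\frac12\qquad\text{and}\qquad\frac\gamma T\ge\frac{\eta(9-11\eta)}{3(1-2\eta)^2}.$$

*(ii) If $\psi\le1/(1+\gamma)$, the optimum has no corners for any $T$. If $\psi>1/(1+\gamma)$, it has corners for all sufficiently large $T$.*

In case (i), $G$ puts mass $(1-\eta)/2$ on each parallel arm and spreads the rest uniformly. This recovers the hybrid design of Girling and Hemming (2016).

### 3.2 Whole periods and the optimal observation window

To round $P^*$, draw $\nu\sim G$ and an independent $U$ uniform on $(0,1)$. In period $j$, give the cluster the treatment and measurement status that plan $(s_\nu,A_\nu)$ has at time $j-U$. The resulting period design $\hat P$ is again a cyclic staircase, with the same mean cost per cluster.

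**Theorem 3.4 (Rounding).** *For $\gamma>0$ and integer $T$,*
$$\tau^2-\frac4{\gamma+\bar n(P^*)}\int\frac{G(d\nu)}{\lambda+(|A_\nu|-3)_+}\;\le\;e(\hat P)\;\le\;e_T\;\le\;\tau^2 .$$

The gap is at most $4/(\lambda\gamma)$. When a fixed continuous trial is divided into $T$ ever shorter periods, $\lambda$ and $\gamma$ are proportional to $T$, so the gap is $O(T^{-2})$.

The bound also determines what happens when the periods are kept fixed and the trial is lengthened. Put
$$a_\infty=\min\{1,\sqrt{\gamma/\lambda}\},\qquad\Gamma=\int_{-1}^1(\gamma-\lambda x^2)_+\,dx .$$

**Theorem 3.5 (Square-root law).** *Fix $\lambda,\gamma>0$ and let $T\to\infty$.*

*(i) Both $e_T$ and $e(\hat P)$ equal $1-\sqrt{2\Gamma/T}+O(T^{-3/4})$.*

*(ii) For every sequence of optimal period designs, the mean number of measured periods per cluster satisfies*
$$\frac{\bar n}{\sqrt T}\longrightarrow\begin{cases}\sqrt{2/3}\,(\gamma\lambda)^{1/4},&\gamma\le\lambda,\\[2pt] \sqrt{\gamma-\lambda/3},&\gamma\ge\lambda.\end{cases}$$

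*(iii) If $\gamma\le\lambda$, the windows of $P^*$ satisfy $|A_\nu|=(\gamma-\lambda\nu^2)\sqrt{2T/\Gamma}+O(1)$ uniformly in $\nu$.*

A design with at most $n$ measured periods per cluster has efficiency at most $n/(\gamma+n)$, as one sees by taking $y=0$. Hence no fixed window is asymptotically optimal.

Complete designs have efficiency at most
$$\frac{T(1-\eta+\eta^2/3)}{\gamma+T},\tag{5}$$
which is the bound of Girling and Hemming (2016) in our notation. It tends to $1/3$. In long trials, a complete design therefore costs asymptotically at least three times as much as an optimal design of equal precision.

### 3.3 Exact optimal design when only measurements are costly

We now take $\gamma=0$ and whole periods, which is the problem of Hooper and Girling (2026). Three kinds of plan are needed:

- *Step $t$*, for $1\le t<T$, measures period $t$ under control and period $t+1$ under intervention.
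- The two *single plans* measure only period 1 under intervention, or only period $T$ under control.
- The two *corner plans* measure only periods 1 and $T$, both under intervention or both under control.

In this subsection and in Section S6, the symbols $\tau$, $a$ and $y$ are defined afresh. Put
$$k=\frac{1-\psi}{1+\psi},\qquad a(\tau)=\min\Big\{\frac\tau{\sqrt{1-\psi}}-1,\ \sqrt{\tau^2-k}\Big\},$$
$$H(y,y')=\Big(1-\frac{y'-y}2\Big)^2+k\Big(\frac{y+y'}2\Big)^2 .$$

**Theorem 3.6 (The Hooper–Girling conjecture).** *Let $\gamma=0$, $T\ge2$ and $0<\psi<1$. There is a unique $\tau\in(\sqrt{1-\psi},1)$, and a unique sequence, such that*
$$-a(\tau)=y_1<\dots<y_T=a(\tau),\qquad H(y_t,y_{t+1})=\tau^2\quad(1\le t<T).\tag{6}$$
*The optimal efficiency is $e_T=\tau^2$.*

*Write $a=a(\tau)$, $f_t=1+y_t$ and $g_t=1-y_{t+1}$. Every optimal design assigns positive proportions $p_t$ to the steps, with*
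$$\frac{p_{t+1}}{p_t}=\frac{g_t+\psi f_t}{f_{t+1}+\psi g_{t+1}}\qquad(1\le t\le T-2).\tag{7}$$
*There is a threshold $\psi_T\in(0,1)$ with the following properties.*

*(i) If $\psi<\psi_T$, the optimum is unique. It consists of the steps and the two single plans, each single plan having proportion $p_1(f_1+\psi g_1)/\{(1-\psi^2)(1+a)\}$.*

*(ii) If $\psi>\psi_T$, the optimum is unique. It consists of the steps and the two corner plans, each corner plan having proportion $p_1(f_1+\psi g_1)/\{2a(1+\psi)\}$.*

*(iii) At $\psi=\psi_T$ both designs are optimal. This is the unique correlation at which the solution of (6) has $a=(1-\psi+\sqrt k)/\psi$.*

*(iv) The thresholds decrease strictly from $\psi_2=\sqrt3/2$ to $\psi_\infty$, the unique root of $\sqrt{1-\psi}\,(1+\sqrt k)=\psi$.*

Equation (6) can be solved by bisection in the single variable $\tau$. For $T=2$, the designs and variances reduce to those of Hooper and Girling.

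## 4 Numerical Analysis

### 4.1 Thresholds for corners

Table 1 gives the thresholds of Theorem 3.6. Below the limiting value, the staircase is optimal for every $T$.

**Table 1.** Correlation above which corners are optimal when $\gamma=0$.

| $T$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $\psi_T$ | 0.866 | 0.815 | 0.790 | 0.776 | 0.728 |

### 4.2 An explicit continuous design

Take $h=a=1/2$. First-step analysis of the walk gives, for $0<|x|<1/2$,
$$\rho(x)=C\lambda\Big[\cos\big\{\omega(|x|-\tfrac14)\big\}-\tfrac32\,\omega\sin\big\{\omega(|x|-\tfrac14)\big\}\Big],$$
where $\omega=2/\sqrt{15}$ and $C\approx1.352$. By (4), this corresponds to $T\approx1.348\lambda$ and $\gamma\approx1.865\lambda$.

Each parallel arm receives 22.1% of the clusters. The always-treated arm is measured in the first half of the trial, and the never-treated arm in the second half. Another 11.1% switch at the midpoint and are measured throughout. The remaining clusters have continuously distributed switch times.

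The efficiency is $1/4$, whereas (5) equals $0.225$. A complete design thus needs a budget at least 11% larger.

### 4.3 Costs in a cohort trial

Pain and Singh (2026) use $c_c=3000$, $c_s=250$, $c_e=175$ and $m=20$, so that $\gamma=16/7$. The boundary in Corollary 3.3(ii) is then $\psi=7/23\approx0.304$.

Their cost scenarios run from $\psi\approx0.164$ to $\psi\approx0.784$, so they fall on both sides of this boundary. At these two extremes, Theorem 3.5 gives asymptotic mean windows of $1.51\sqrt T$ and $1.48\sqrt T$ periods.

## 5 Discussion

The staircase shape need not be imposed on the design problem. In continuous time it follows from cost-efficiency, provided that windows may vary in length and wrap around the ends of the trial. The choices of allocation, window and completeness are all determined by the two equations (4).

The results have several limits. The solution is exact for continuous designs with $\gamma>0$ and for period designs with $\gamma=0$. For period designs with $\gamma>0$, we bound the optimal efficiency and find its long-trial asymptotics, but we do not identify the exact optimum at each $T$. The bound in Theorem 3.4 can be weak when windows are short and $\lambda$ is small.

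We also assume a common cluster size, known covariance parameters and a constant treatment effect. The value of the corners depends on correlation persisting from the first period to the last. Decaying correlation therefore needs a separate analysis.

# Supplementary Material

## S1 Equivalence theorem

*Proof of Theorem 3.1.* We have
$$I(P)\le\mathrm E_PQ_A(X_s-y)\le\tau^2\{\gamma+\bar n(P)\}.$$
The second inequality is an equality exactly when (a) holds. The first is an equality exactly when $y$ minimises the convex quadratic $\mathrm E_PQ_A(X_s-\cdot)$. Its gradient at $y$ is $-2\mathrm E_Pu$, so this is condition (b). ∎

We will also use a variational form of (1). Completing squares shows that, for every $u$ supported on $A$,
$$Q_A(z)\ge2\int uz-\int u^2-\frac1\lambda\Big(\int u\Big)^2.\tag{S1}$$
Equality holds when $u$ is the score. The same statement holds for sums.

## S2 Derivation of the exact optimal continuous design

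We prove Theorem 3.2. Let $\kappa$ denote the law of one step of the walk. The identities below for exit times and occupation measures are classical (Spitzer, 1976). What connects them to the design problem is (S2).

**Step 1: the exit time.** Let $\epsilon=\min(h,2-2a)$. A step lies in $(\epsilon/2,\epsilon)$ with probability at least $\epsilon/4$. Such steps cannot jump over the complement of $J$, and $\lceil4/\epsilon\rceil$ consecutive ones force an exit.

Hence $N$ has a geometric tail, uniformly in $S_0\in[-a,a]$ and locally uniformly in $(h,a)$. The function $\rho$ is therefore bounded and even, and $\rho\ge\lambda/2$ on $J$. In particular, the clock $y$ is bi-Lipschitz. Conditioning on the first step gives
$$\rho-\kappa*\rho=\lambda/2\quad\text{on }J.$$

**Step 2: a constant potential.** For almost every $d\in(-2,2)$,
$$\Phi'(d)=-2\operatorname{sgn}(d)(1-|d|)\,1\{\|d\|<h\}.$$
On $\mathbb T$, this derivative jumps by $-4$ at $0$ and by $2\tau$ at each of $\pm h$. It has slope 2 on the rest of $(-h,h)$. The uniform part of $\kappa$ has density $1/2$, so as distributions on $\mathbb T$,
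$$\Phi''=4(\kappa-\delta_0).\tag{S2}$$

The function $F=\Phi*\rho$ is even and $C^1$. By Step 1 and (S2), $F''=-2\lambda$ on $J$. Thus $F(\nu)+\lambda\nu^2$ is constant on $[-a,a]$. If (4) holds, the constant is $F(0)=\tau^2\gamma$, giving
$$F(\nu)+\lambda\nu^2=\tau^2\gamma,\qquad F'(\nu)=-2\lambda\nu\qquad(|\nu|\le a).\tag{S3}$$

**Step 3: the bound for every plan.** Assume (4), and let $(s,A)$ be any plan. Put $\nu=y(s)$ and $d(t)=y(t)-\nu$. Since $y$ is increasing,
$$X_s-y+\nu=\operatorname{sgn}(d)(1-|d|)\quad\text{almost everywhere}.$$
Since $|d|<2$, the square of this function is $(1-\|d\|)^2$. Taking $\mu=-\nu$ in (1) gives
$$\begin{aligned}Q_A(X_s-y)&\le\int_A(1-\|d\|)^2\,dt+\lambda\nu^2\\&\le\tau^2|A|+\int_0^T\Phi(d(t))\,dt+\lambda\nu^2\\&=\tau^2|A|+F(\nu)+\lambda\nu^2=\tau^2(\gamma+|A|).\end{aligned}\tag{S4}$$
This is (3).

The second inequality in (S4) is an equality exactly when $A=A_\nu$ up to a null set. For this set, define
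$$u_\nu(t)=\{X_s(t)-y(t)+\nu\}1_{A_\nu}(t)=-\tfrac12\Phi'(y(t)-\nu).\tag{S5}$$
Then $\int u_\nu=F'(\nu)/2=-\lambda\nu$ by (S3). This is the first-order condition for $\mu=-\nu$ in (1), so the first inequality is also an equality. Consequently, the plans attaining (3) are exactly the $(s_\nu,A_\nu)$, and their scores are the $u_\nu$.

**Step 4: the allocation.** Let $G'$ be any distribution of labels on $[-a,a]$. By (S5), its mean score at time $t$ is $-\frac12(\Phi*G')'(y(t))$, almost everywhere. Thus condition (b) of Theorem 3.1 holds exactly when $\Phi*G'$ is constant on $[-a,a]$.

Every visit of the walk to $J$ before time $N$ is reached by one step from the preceding position. Hence $G=\kappa*G$ as measures on $J$. By (S2), $\Phi*G$ is affine on $[-a,a]$. It is also even, and therefore constant. So $P^*$ is optimal, with efficiency $\tau^2$.

**Step 5: uniqueness of the design.** By Theorem 3.1 and Step 3, every optimal design is a mixture of the plans $(s_\nu,A_\nu)$. Let $G'$ be its label distribution and put $D=G'-G$. By Step 4, $\Phi*D$ is constant on $[-a,a]$. As $D$ has total mass zero,
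$$\int(\Phi*D)\,dD=0.$$

For $j\ne0$, equation (S2) gives the Fourier coefficients
$$\int_{\mathbb T}\Phi(x)e^{-i\pi jx}\,dx=\frac4{\pi^2j^2}\Big\{1-\int\cos(\pi jx)\,\kappa(dx)\Big\}>0.$$
Positivity holds because $\kappa$ has a uniform component. These coefficients are summable. Expanding $\int(\Phi*D)\,dD$ in them shows that every Fourier coefficient of $D$ vanishes. Hence $G'=G$.

**Step 6: solvability of (4).** Write
$$M(h,a)=\frac2\lambda\int_J\rho=\sum_{n\ge0}\int_{\mathbb T}\Pr(S_0,\dots,S_n\in J\mid S_0=x)\,dx .$$
Each term is continuous in $(h,a)$. Indeed, condition on the step types and on the steps divided by $h$. For almost every $x$, no position lies on the boundary of $J$, so dominated convergence applies. The uniform tail bound of Step 1 makes $M$ continuous. The same argument applies to $\int\Phi\rho$.

For fixed $h$, $M$ is strictly increasing in $a$ and tends to $0$ as $a\downarrow0$. By a union bound, its $n$th term is at least $2-(n+1)(2-2a)$. Thus $M\to\infty$ as $a\uparrow1$. The first equation of (4) therefore defines a unique continuous function $a=a_h$.

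Along this curve put $\gamma(h)=\tau^{-2}\int\Phi\rho$. Since $\Phi\le1-\tau^2\le2h$, we have $\gamma(h)\le2hT/\tau^2$, which tends to $0$ as $h\downarrow0$.

If $a_h<h$, each step remains in $J$ with probability at most $\tau+a_h$. Then $2T/\lambda\le2a_h/(h-a_h)$, which gives $a_h\ge h\eta$. This last inequality is trivial if $a_h\ge h$. By Step 2,
$$\gamma(h)\ge\lambda a_h^2/\tau^2\longrightarrow\infty\qquad(h\uparrow1).$$
So every $\gamma>0$ is attained. The solution is unique because $(1-h)^2$ must equal the optimal efficiency, and $h$ determines $a$.

Finally, $\|d\|<h$ means $|d|<h$ or $|d|>2-h$ when $|d|\le2a$. Together with the atoms of $G$ at $\pm a$, this gives the three stated forms. ∎

## S3 Bounds for the optimal design and its three forms

Let $\sigma^2=h^2(1-2h/3)$ be the variance of one step. Direct integration gives $\int_{\mathbb T}\Phi=2\sigma^2$.

**Lemma S1.** *The solution of (4) has the following properties.*

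*(a) $\lambda a^2\le\tau^2\gamma$.*

*(b) If $2a\le2-h$, then $\tau^2\gamma\le\lambda a^2+2\lambda ah$.*

*(c) $0\le2\sigma^2T-\int_{-a}^a(\tau^2\gamma-\lambda x^2)\,dx\le2h\gamma$. In particular, $h^2\le6\gamma/T$.*

*(d) $|A_\nu|\ge\lambda(a^2-\nu^2)/(2h)$.*

*(e) $G(L)\le|L|/a$ for every interval $L\subseteq[-a,a]$ with $|L|\ge h$.*

*Proof.* Part (a) follows from (S3) and $F(a)\ge0$.

For (b), regard $\rho$ as a function on $\mathbb R$ supported on $[-a,a]$. Let $F_0$ be its convolution on $\mathbb R$ with $\Phi(x)1\{|x|<h\}$. As $2a\le2-h$, we have $F_0=F$ on $[-a,a]$. The identity (S2), read on the line, shows that $F_0$ is convex on $[a,\infty)$. Also $F_0'(a)=-2\lambda a$ and $F_0(a+h)=0$. Thus $F(a)\le2\lambda ah$, and (S3) gives (b).

For (c), use $\int_{\mathbb T}F=2\sigma^2T$. On the arc outside $J$, the function $F$ is convex, and its two end values are at most $\gamma$. It vanishes at distance at least $h$ from $J$. Its integral over that arc therefore lies in $[0,2h\gamma]$. Now apply (S3). The bound on $h$ follows from $2\sigma^2T\le4\gamma$ and $\sigma^2\ge h^2/3$.

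Part (d) follows from $2h|A_\nu|\ge F(\nu)\ge\lambda(a^2-\nu^2)$.

For (e), let $b$ be the constant value of $\Phi*G$ on $[-a,a]$. Then $2ab\le\int_{\mathbb T}\Phi=2\sigma^2$. Since $\Phi$ decreases on $[0,h]$, every $\nu\in L$ satisfies
$$\int_L\Phi(x-\nu)\,dx\ge\int_0^h\Phi=\sigma^2.$$
Integrating over $\nu\in L$ gives $\sigma^2G(L)\le b|L|\le\sigma^2|L|/a$. ∎

*Proof of Corollary 3.3.* Suppose $2a\le h$. From any point of $[-a,a]$, steps of size $\pm h$ leave $J$, while the uniform component covers $J$. Each step therefore survives with probability $a$. Hence $\rho=\lambda/\{2(1-a)\}$ on $J$, and (4) becomes
$$a=\eta,\qquad\tau^2=\frac{T(1-\eta+\eta^2/3)}{\gamma+T}.$$
These values solve (4) with $2a\le h$ exactly when $\tau\le1-2\eta$. Rearranging this inequality proves (i).

The condition $\psi\le1/(1+\gamma)$ is equivalent to $\gamma\le\lambda$. In that case Lemma S1(a) gives $a\le1-h$, so there are no corners.

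If there are no corners, Lemma S1(b) gives
$$(1-h)^2\gamma\le\lambda(a+h)^2\le\lambda(1+h/2)^2.$$
When $\gamma>\lambda$, this fails for large $T$, because $h\to0$ by Lemma S1(c). ∎

For completeness, (5) follows by taking $y$ linear from $-\eta$ to $\eta$ and $\mu=-y(s)$ in (1). For $A=[0,T]$, the expression in braces then equals $T(1-\eta+\eta^2/3)$ for every $s$.

## S4 Rounding to whole periods

*Proof of Theorem 3.4.* Only the first inequality remains to be proved. We round the scores and then correct their sum without changing their means.

Fix $\nu$ and write $u=u_\nu$. Call a period *cut* if its interior contains the switch or a boundary point of $A_\nu$. There are at most three cut periods. Call an uncut period *full* if its interior lies in $A_\nu$. The number $n'$ of full periods is at least $(|A_\nu|-3)_+$.

Put $\bar u_j=\int_{j-1}^ju$. Let $\tilde u_j=u(j-U)$ in cut periods and $\tilde u_j=\bar u_j$ otherwise. Define
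$$\delta=\sum_j(\tilde u_j-\bar u_j),\qquad\text{so that}\qquad\mathrm E_U\delta=0.$$

The function $-\Phi'/2$ decreases from $1$ to $-1$ on $(0,2)$ and then jumps back to $1$. By (S5), $u$ has total variation at most 4. A random variable has standard deviation at most half its range, so Minkowski's inequality gives $\mathrm E_U\delta^2\le4$.

Set $\hat u_j=\tilde u_j-\delta/(n'+\lambda)$ in full periods and $\hat u_j=\tilde u_j$ otherwise. This vector is supported on the periods measured by the rounded plan. Let $\hat X$ be the treatment vector of that plan. In a full period, neither $\hat X_j$ nor $\tilde u_j$ depends on $U$. Therefore
$$\mathrm E_U\hat u_j=\bar u_j,\qquad\mathrm E_U\sum_j\hat u_j\hat X_j=\int uX_{s_\nu}.$$
Jensen's inequality and direct summation give
$$\mathrm E_U\sum_j\hat u_j^2\le\int u^2+\frac{n'\,\mathrm E_U\delta^2}{(n'+\lambda)^2},\qquad\sum_j\hat u_j=\int u+\frac{\lambda\delta}{n'+\lambda}.$$

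For any $y'\in\mathbb R^T$, apply (S1) to $\hat X-y'$ with the vector $\hat u$, and average over $U$ and $\nu$. The terms involving $y'$ vanish, since $\int u_\nu(t)\,G(d\nu)=0$ for almost every $t$. For the same reason, $X_{s_\nu}$ may be replaced by $X_{s_\nu}-y$ in the averaged linear term. The equality case of (S1) now gives
$$I(\hat P)\ge I(P^*)-\int\frac{\mathrm E_U\delta^2}{n'+\lambda}\,G(d\nu).$$
Divide by $\gamma+\bar n(\hat P)=\gamma+\bar n(P^*)$. Discarding any clusters with no measurements can only increase the efficiency. ∎

## S5 Derivation of the square-root law

*Proof of Theorem 3.5.* Implied constants depend only on $\lambda$ and $\gamma$.

**Part (i).** Lemma S1(c) gives $h=O(T^{-1/2})$, and Lemma S1(a) gives $a\le a_\infty$. By Lemma S1(b), either $a>1-h/2$ or $a\ge\tau\sqrt{\gamma/\lambda}-h$. In both cases $a=a_\infty+O(h)$.

Using Lemma S1(c) again, $2\sigma^2T=\Gamma+O(h)$. Hence
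$$h=\sqrt{\frac\Gamma{2T}}+O(T^{-1}),\qquad\tau^2=1-\sqrt{\frac{2\Gamma}T}+O(T^{-1}).\tag{S6}$$

By Lemma S1(e), labels with $|\nu|>a-\sqrt h$ have total mass $O(\sqrt h)$. By Lemma S1(d), all other labels have $|A_\nu|\ge\lambda a/(2\sqrt h)$. The integral in Theorem 3.4 is therefore $O(\sqrt h)$.

Similarly, at least half of the mass lies in $|\nu|\le3a/4$, so $\bar n(P^*)\ge\lambda a^2/(16h)$. The rounding loss is thus $O(h^{3/2})=O(T^{-3/4})$, proving (i).

**Part (ii).** Write $\varepsilon_T(\gamma)=1-e_T(\gamma)$. Let $P$ be optimal at cost ratio $\gamma$, with mean window $\bar n$. For any $\gamma'>0$,
$$e_T(\gamma)(\gamma+\bar n)=I(P)\le e_T(\gamma')(\gamma'+\bar n).$$
Consequently,
$$\bar n\,\{\varepsilon_T(\gamma')-\varepsilon_T(\gamma)\}\le\gamma'-\gamma+o(1).$$

Apply (i) with $\gamma'>\gamma$ and with $\gamma'<\gamma$, and then let $\gamma'\to\gamma$. Since $d\Gamma/d\gamma=2a_\infty$, the upper and lower limits agree:
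$$\frac{\bar n}{\sqrt T}\longrightarrow\Big(\frac d{d\gamma}\sqrt{2\Gamma}\Big)^{-1}=\frac{\sqrt{\Gamma/2}}{a_\infty}.$$
Finally, $\Gamma=4\gamma a_\infty/3$ for $\gamma\le\lambda$, and $\Gamma=2\gamma-2\lambda/3$ for $\gamma\ge\lambda$. This proves (ii).

**Part (iii).** There are no corners, so the walk cannot jump over the complement of $J$ and we may work on $\mathbb R$. The quadratic
$$q(x)=\frac{\tau^2\gamma-\lambda x^2}{2\sigma^2}$$
satisfies $q-\kappa*q=\lambda/2$. Thus $\rho-q$ is harmonic for the walk on $J$.

On $a\le|x|\le a+h$, Lemma S1(a) and (b) give $\rho-q=-q=O(1/h)$. Optional stopping extends this bound to $J$. Hence
$$|A_\nu|=\int_{\nu-h}^{\nu+h}\rho=\frac{\gamma-\lambda\nu^2}h+O(1),$$
and (S6) completes the proof. ∎

## S6 Derivation of the exact optimal design when $\gamma=0$

The following lemma reduces all measurement patterns to those with one or two periods. We omit the subscript of $Q$, whose value depends only on the listed coordinates.

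**Lemma S2.** *If $z_1,\dots,z_n\in[b_1,b_2]$, then*
$$\frac{Q(z_1,\dots,z_n)}n\le\max\Big\{Q(b_1),\ Q(b_2),\ \frac{Q(b_1,b_2)}2\Big\}.$$
*The inequality is strict if some $z_i$ lies in $(b_1,b_2)$.*

*Proof.* The form $Q$ is strictly convex in each coordinate. It therefore suffices to prove the weak inequality when every $z_i$ is an endpoint and $n\ge2$.

Write the endpoints as $x\pm d$, choosing the sign of $d$ so that $x+d$ occurs at least as often as $x-d$. Let $\zeta$ be the difference between their frequencies divided by $n$. Then $\zeta=0$ or $1/n\le\zeta\le1$. With $k_n=\lambda/(n+\lambda)$,
$$Q(z)/n=d^2(1-\zeta^2)+k_n(x+d\zeta)^2.$$

Put $w=\zeta k_n/k_1\in[0,1]$. We claim that
$$Q(z)/n\le(1-w)(d^2+k_2x^2)+wk_1(x+d)^2 .$$
The coefficients of $xd$ agree. The coefficients of $x^2$ are correctly ordered because $k_n\le k_2\le k_1$. For $d^2$, we need $w(1-k_1)\le\zeta^2(1-k_n)$, which reduces to $\zeta\le n\zeta^2$ and holds.

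The right-hand side of the claim is a convex combination of $Q(b_1,b_2)/2$ and $Q(x+d)$. ∎

*Proof of Theorem 3.6.*

**Step 1: solving (6).** With $f=1+y$ and $g=1-y'$,
$$H(y,y')=\frac{f^2+g^2+2\psi fg}{2(1+\psi)}.$$
This is strictly increasing in each of $f,g\ge0$.

For $y\in[-1,1]$ and $\sqrt{1-\psi}\le\tau\le1$, let $\Lambda_\tau(y)$ be the least $y'\in[-1,1]$ with $H(y,y')\le\tau^2$. Put $\Lambda_\tau(y)=1$ if there is none. Explicitly,
$$\Lambda_\tau(y)=1-\Big[\sqrt{\{2(1+\psi)\tau^2-(1-\psi^2)f^2\}_+}-\psi f\Big]_+ .$$
This map is continuous, nondecreasing in $y$ and nonincreasing in $\tau$. It has three further properties:

- If $\Lambda_\tau(y)<1$, then $H(y,\Lambda_\tau(y))=\tau^2$.
- If $\tau<1$ and $y<1$, then $\Lambda_\tau(y)>y$, because $H(y,y')\ge1$ for $y'\le y$.
- $\Lambda_\tau(1)=1$ and $\Lambda_1(0)=0$.

Using the $(T-1)$-fold iterate, define
$$\Delta(\tau)=\Lambda_\tau^{T-1}(-a(\tau))-a(\tau).$$
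The function $a(\tau)$ is strictly increasing and less than 1, so $\Delta$ is continuous and strictly decreasing. At $\tau=\sqrt{1-\psi}$, we have $a(\tau)=0$ and $\Delta>0$. At $\tau=1$, we have $\Delta\le-a(1)<0$.

The unique zero of $\Delta$ gives the unique solution of (6), with $0<a<1$. Since $H(y,y')=H(-y',-y)$, uniqueness implies $y_{T+1-t}=-y_t$.

**Step 2: the bound for every plan.** For fixed $s$, the $T$ residuals $X_s(t)-y_t$ are distinct. Their smallest and largest values are
$$(-f_s,\ g_s)\ \text{ for }1\le s<T,\qquad(1-a,\ 1+a)\ \text{ for }s=0,\qquad(-1-a,\ -1+a)\ \text{ for }s=T.$$
For the first pair, $Q/2=H(y_s,y_{s+1})=\tau^2$. For the other two pairs, $Q/2=a^2+k\le\tau^2$. Every single residual has $Q\le(1-\psi)(1+a)^2\le\tau^2$. Lemma S2 therefore proves (3).

By the strictness in that lemma, the only plans attaining equality are:

- all the steps;
- the single plans, when the first term in $a(\tau)$ attains the minimum;
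- the corner plans, when the second term attains the minimum.

**Step 3: the allocation.** In periods $t$ and $t+1$, step $t$ has scores
$$-\frac{f_t+\psi g_t}{1+\psi},\qquad\frac{g_t+\psi f_t}{1+\psi}.$$
Condition (b) of Theorem 3.1 at the interior periods is exactly (7). This recursion has a positive solution, unique up to scale. Since $f_{T-t}=g_t$, the solution satisfies $p_{T-t}=p_t$.

The single plans have scores $(1-\psi)(1+a)$ in period 1 and $-(1-\psi)(1+a)$ in period $T$, respectively. Balancing these against the first and last steps gives the proportions in (i).

In periods $(1,T)$, the corner plans have scores $(a+k,\,k-a)$ and $(a-k,\,-a-k)$. These vectors are linearly independent and sum to $(2a,-2a)$. Balancing them gives, uniquely, the proportions in (ii).

Without any steps, the end plans cannot balance each other. Indeed, for each of them the score in period 1 exceeds the score in period $T$. Thus all $p_t$ are positive in every optimal design. Theorem 3.1 now gives $e_T=\tau^2$. It also gives uniqueness whenever the two terms in $a(\tau)$ differ, and optimality of both designs when they agree.

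**Step 4: the threshold.** Put
$$a_0=\frac{1-\psi+\sqrt k}\psi,\qquad\tau_0=\frac{\sqrt{1-\psi}\,(1+\sqrt k)}\psi .$$
The number $a_0$ is the only positive root of $x^2+k=(1-\psi)(1+x)^2$, and $\tau_0^2=a_0^2+k$. Hence the first term in $a(\tau)$ is the smaller when $\tau<\tau_0$, and the second is the smaller when $\tau>\tau_0$.

Both $a_0$ and $\tau_0$ decrease strictly from $\infty$ to $0$ as $\psi$ increases from 0 to 1. Also $\tau_0=1$ at $\psi_\infty$. For $\psi\le\psi_\infty$, we therefore have $\tau<1\le\tau_0$, and design (i) is optimal.

For $\psi\ge\psi_\infty$, the sign of $\tau-\tau_0$ is the sign of
$$D_T(\psi)=\Lambda_{\tau_0}^{T-1}(-a_0)-a_0 .$$
The constraint $H(y,y')\le\tau_0^2$ can be written as
$$\Big(1-\frac{y'-y}2\Big)^2\le a_0^2+k\Big\{1-\Big(\frac{y+y'}2\Big)^2\Big\}.$$
For $y,y'\in[-1,1]$, its right-hand side decreases with $\psi$. Thus $\Lambda_{\tau_0}$ is nondecreasing in $\psi$, and $D_T$ is continuous and strictly increasing. We have $D_T(\psi_\infty)<0$, while $D_T(\psi)\to1$ as $\psi\to1$. Its unique zero is $\psi_T$. This proves (i)–(iii).

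At $\psi_T$, one further iteration moves strictly beyond $a_0$. Hence $D_{T+1}(\psi_T)>0$, and so $\psi_{T+1}<\psi_T$.

For fixed $\psi>\psi_\infty$, each iteration either reaches 1 or advances by at least $2(1-\tau_0)>0$. Thus $D_T(\psi)>0$ for all large $T$, and $\psi_T\downarrow\psi_\infty$.

Finally, for $T=2$ the threshold equation is $1-a_0=\tau_0$, which implies $1-2a_0=k$. The value $\psi=\sqrt3/2$ satisfies the threshold equation, since it gives $\sqrt k=2-\sqrt3$, $a_0=2\sqrt3-3$ and $\tau_0=4-2\sqrt3$. This proves (iv). ∎
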